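# Collective Erasure as Masking: Minimal Dissipation under Short-Range Interactions

Claude

*Autonomous unpublished manuscript*

## Abstract

Interactions between bits can reduce the work dissipated when a memory is erased in finite time. We determine how large this reduction can be with short-range interactions, in the relaxation model of Rolandi, Abiuso and Perarnau-Llobet. On every connected graph $G$ of bounded degree, the minimal dissipation at long durations $\tau$ is $\Theta(b(G)^2/\tau)$, where $b(G)$ is the burning number. For $N$ bits on a $D$-dimensional lattice this equals $\Theta(N^{2/(D+1)}/\tau)$, which improves the best known upper bound $O(N^{2/D}/\tau)$. We also remove the assumption of slow driving: for all $N$ and all $\tau\ge2$, the minimum is $N^{2/(D+1)}/\tau+N/\tau^D$, up to a power of $\log\tau$. The protocols share a property with masked diffusion: the energy of masking a token does not depend on what the token contains.

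## 1 Introduction

Erasing $N$ bits requires work at least $Nk_BT\log 2$ [1]. An erasure of duration $\tau$ dissipates additional work, of order $N/\tau$ when the bits are treated separately [2, 3]. Rolandi, Abiuso and Perarnau-Llobet [4] found that temporary interactions can lower this to $N^x/\tau$ with $x<1$, in the limit of slow driving. Their Star protocol reaches $x=0$ with long-range couplings. Their Pyramid protocol reaches $x=2/D$ with short-range couplings in $D$ dimensions, which is sublinear only for $D\ge3$.

Three questions remain. What is the best exponent for short-range interactions? Does $x=0$ require long-range interactions, as [4] asserts? What survives when the driving is not slow? We know of no lower bound that grows with $N$ and covers all short-range protocols. The third question is posed in the conclusion of [4], because an expansion in $1/\tau$ need not be uniform in $N$.

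We approach these questions with protocols that have a parallel in the energy analysis of masked diffusion models by Chen et al. [5]. In their analysis, masking one token costs energy $\pi^2$ under the best schedule, for every vocabulary and every data distribution. The cost of erasure similarly depends on how few tokens the memory can be grouped into. We treat each site of a sparse connected skeleton as a token, and then treat each entire layer around the skeleton as one token. A separate argument shows that no local protocol improves on this by more than a constant factor.

The results are as follows.

- The Fisher–Rao diameter of the Gibbs states on a connected graph $G$ is $O(b(G))$ (Theorem 3.1).
- On graphs of bounded degree, every local erasure protocol dissipates $\Omega(b(G)^2/(1+\tau))$ (Theorem 3.2). Thus the optimal lattice exponent is $x=2/(D+1)$, and dissipation independent of $N$ is impossible at bounded degree.
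- On lattices, we determine the minimal dissipation jointly in $N$ and $\tau$, up to logarithms of $\tau$ (Theorem 3.4).

## 2 Background

### 2.1 Local Protocols and Dissipated Work

**Local Hamiltonians.** Let $G=(V,E)$ be a connected graph with $N\ge2$ vertices and degrees at most $\Delta$. Each vertex carries a spin in $[q]=\{1,\dots,q\}$, with $q\ge2$. We set $k_BT=1$.

A Hamiltonian $H:[q]^V\to\mathbb R$ is *local* if it is a sum of terms that each depend on one clique of $G$. It is *pairwise* if only vertices and edges occur. For $q=2$, the pairwise Hamiltonians are the Ising models on $G$ with arbitrary fields and couplings. The Gibbs state of $H$ is $\omega_H\propto e^{-H}$, and $\mathcal M(G)$ is the set of Gibbs states of local Hamiltonians.

**Protocols.** A protocol is a piecewise $C^1$ family $(H_t)_{0\le t\le\tau}$ of local Hamiltonians, with finitely many jumps allowed. Write $\omega_t$ for its Gibbs states. As in [4, Eq. (A8)], the system relaxes with a single time scale:
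$$\dot\rho_t=\omega_t-\rho_t,\qquad \rho_0=\omega_0. \tag{1}$$
Dissipated work is work minus the change in equilibrium free energy. It is unaffected by adding a function of time to $H_t$, so we may normalize the free energy to zero.

**Definition 2.1 (Dissipated work).** With the normalization $H_t=-\log\omega_t$, let
$$W=\int_{[0,\tau]}\sum_x\rho_t(x)\,dH_t(x).$$
Fix distinct, strictly positive laws $u,v$ on $[q]$. Then $W_G^\star(\tau)$ is the infimum of $W$ over protocols from $u^{\otimes V}$ to $v^{\otimes V}$.

Erasure with a fixed error probability is the case where $q=2$, $u$ is uniform and $v$ is close to a point mass.

### 2.2 Kinetic Energy and Thermodynamic Length

**Definition 2.2 (Energy and distance).** A continuous, piecewise $C^1$ curve $(\omega_s)_{0\le s\le1}$ has squared speed
$$g_s^2=\sum_x\frac{\dot\omega_s(x)^2}{\omega_s(x)}=\operatorname{Var}_{\omega_s}(\dot H_s).$$
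Its energy is $\mathcal E=\int_0^1g_s^2\,ds$ and its length is $\int_0^1g_s\,ds$. The distance $d_G(\omega,\omega')$ is the infimum of the lengths of curves from $\omega$ to $\omega'$ in $\mathcal M(G)$.

This is the Fisher–Rao, or thermodynamic, length [6, 7]. The energy is also the kinetic energy, in the sense of [5, 8], of the rates $Q_s(z,x)=\omega_s(x)(\dot H_s(z)-\dot H_s(x))_+$, which generate the curve.

By Cauchy–Schwarz and reparametrization, the infimum of $\mathcal E$ between two states is $d_G^2$. If a fixed curve is traversed in time $\tau$, then
$$\tau W\to\mathcal E\qquad(\tau\to\infty). \tag{2}$$
Appendix B.1 recalls the proof.

### 2.3 Masking as a Geodesic

Chen et al. [5, Example 3.3] show that the kinetic, conditional kinetic and geodesic energies of a one-token masked diffusion coincide. With mask schedule $\alpha_s$ and uniform time weight, their common value is
$$\int_0^1\frac{\dot\alpha_s^2}{\alpha_s(1-\alpha_s)}\,ds. \tag{3}$$
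The minimum is $\pi^2$, attained by $\alpha_s=\sin^2(\pi s/2)$. Neither the data nor the vocabulary appears in (3). We use this fact in the following form.

**Lemma 2.3 (Cost of one token).** For every Hamiltonian $H$ and every nonconstant $\chi:[q]^V\to\{0,1\}$, the curve $\theta\mapsto\omega_{H-\theta\chi}$, $\theta\in\mathbb R$, has length $\pi$.

*Proof.* The curve equals $(1-\alpha)\,\omega_H(\cdot\mid\chi=0)+\alpha\,\omega_H(\cdot\mid\chi=1)$, where $\alpha$ increases from $0$ to $1$. The two components have disjoint supports, so the squared speed is the integrand of (3). Finally, $\int_0^1d\alpha/\sqrt{\alpha(1-\alpha)}=\pi$. ∎

### 2.4 The Burning Number

**Definition 2.4 (Burning number [9]).** The number $b(G)$ is the least $b$ such that $V$ can be covered by $b$ balls of radii $0,1,\dots,b-1$.

In particular,
$$b(G)\le k+r\quad\text{whenever $k$ balls of radius $r$ cover $V$.} \tag{4}$$

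## 3 Main Results

### 3.1 Masking Bounds the Diameter of a Graphical Model

Since (3) does not depend on the data, our upper bound applies to arbitrary endpoints. It needs no assumption on their interaction strengths or on the degree of the graph.

**Theorem 3.1 (Diameter bound).** For all $\omega,\omega'\in\mathcal M(G)$,
$$d_G(\omega,\omega')\le31\sqrt{1+\log q}\;b(G).$$
If both states have pairwise Hamiltonians, a curve of pairwise Hamiltonians achieves this bound.

The proof is in Appendix C.1. We first pin the spins on a connected set $S$, which takes length $O(\sqrt{|S|})$. Couplings along the edges of $S$ then make it act as a single two-state flag. Every neighbor of $S$ can read the flag, so flipping it can reset the whole adjacent layer. By Lemma 2.3, this takes length at most $\pi$ however large the layer is. The layer then joins the flag.

If every vertex is within distance $\ell$ of $S$, the total length is $O(\sqrt{|S|}+\ell)$. Balancing the two terms gives the burning number.

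### 3.2 Masking Protocols Are Optimal up to Constants

Let $h(\mu,\nu)=\|\sqrt\mu-\sqrt\nu\|_2$ be the Hellinger distance, and put
$$a=\big(\min_c u(c)\big)^{\Delta},\qquad \varepsilon=\min\Big\{h(u,v),\ \frac1{32}\sqrt{\frac{a}{\Delta^2+1}}\Big\}. \tag{5}$$

**Theorem 3.2 (Lower bound for local protocols).** For every $\tau>0$,
$$W_G^\star(\tau)\ge\frac{\varepsilon^2\,b(G)^2}{6400\,(1+\tau)}. \tag{6}$$
If $G$ has $k\ge2$ vertices at pairwise distances at least $6\lceil18(1+\tau)/\varepsilon\rceil$, then also
$$W_G^\star(\tau)\ge\varepsilon k/25. \tag{7}$$

The proof, in Appendix C.2, surrounds distant vertices with concentric shells. While the marginal on a shell remains close to its initial value, the shell attenuates the influence of the exterior on the interior. This holds whatever the size of the shell and the strength of the couplings. A protocol must then either alter the shells in succession from the outside, or pay for them separately.

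Combining the two theorems with (2) resolves the slow-driving problem.

**Corollary 3.3 (Minimal dissipation under slow driving).**
$$\Big(\frac{\varepsilon}{80}\Big)^2b(G)^2\le\liminf_{\tau\to\infty}\tau W_G^\star(\tau)\le\limsup_{\tau\to\infty}\tau W_G^\star(\tau)\le d_G(u^{\otimes V},v^{\otimes V})^2\le961(1+\log q)\,b(G)^2.$$
In particular, for fixed $q$ and $\Delta$, the Fisher–Rao diameter of $\mathcal M(G)$ is $\Theta(b(G))$.

### 3.3 Landauer's Bound at Finite Time

Let $V=\{1,\dots,n\}^D$ and $N=n^D$. Let $G_R$ join sites at $\ell^\infty$ distance at most $R$, where $R\ge1$ is an integer. Its local Hamiltonians include all interactions of range $R$, of any body order.

**Theorem 3.4 (Finite-time law).** There are constants $c,C>0$, depending only on $D,R,u,v$, such that for all $n\ge2$ and $\tau\ge2$,
$$c\Big(\frac{N^{2/(D+1)}}{\tau}+\frac N{\tau^D}\Big)\le W^\star_{G_R}(\tau)\le C(\log\tau)^{D+1}\Big(\frac{N^{2/(D+1)}}{\tau}+\frac N{\tau^D}\Big).$$
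Moreover, $\limsup_{\tau\to\infty}\tau W^\star_{G_R}(\tau)\le CN^{2/(D+1)}$. Both upper bounds hold with nearest-neighbor pairwise Hamiltonians.

The proof is in Appendix C.3. For $D\ge2$, the two terms cross at $\tau\approx N^{1/(D+1)}$. If the thermodynamic limit is taken first, the optimal dissipation per bit decays as $\tau^{-D+o(1)}$. The spatial dimension thus sets the rate of convergence to Landauer's bound.

Our protocols use strong interactions. Appendix C.4 shows that sublinear dissipation requires unbounded local energies.

**Proposition 3.5 (Bounded local energies).** Suppose that, throughout a protocol from $u^{\otimes V}$ to $v^{\otimes V}$, every conditional probability of one spin given the others under $\omega_t$ is at least $\kappa$. Then
$$W\ge\frac{\kappa^\Delta\,h(u,v)^2\,N}{(\Delta+1)(1+\tau)}.$$

## 4 Examples

The table compares the lattice bounds with the short-range protocols of [4]. The last column omits logarithmic factors.

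| Dimension | $\tau W$ under slow driving in [4] | Optimal $\tau W$ under slow driving | Optimal $W/N$ as $N\to\infty$ |
|---|---|---|---|
| $1$ | $O(N)$ | $\Theta(N)$ | $\tau^{-1}$ |
| $2$ | $O(N)$ | $\Theta(N^{2/3})$ | $\tau^{-2}$ |
| $3$ | $O(N^{2/3})$ | $\Theta(N^{1/2})$ | $\tau^{-3}$ |

In the plane, the skeleton can be a comb with teeth $\ell$ apart. The energy is $O(N/\ell+\ell^2)$, and $\ell\approx N^{1/3}$ gives $O(N^{2/3})$. A planar memory therefore already admits sublinear dissipation.

On a general graph, $N\le b(G)(\Delta+1)^{b(G)}$. Every architecture of bounded degree thus dissipates $\Omega((\log N)^2/(1+\tau))$. A complete binary tree has $b(G)=O(\log N)$ and attains this order under slow driving.

## 5 Related Work

**Finite-time thermodynamics.** Thermodynamic length was developed in [6, 7], and finite-time corrections for a single bit are studied in [2, 3]. The closest work is [4]. The model comes from that paper, as does the mechanism of letting erased spins control a further layer at bounded cost. Our upper bound starts this growth from a sparse skeleton and extends it to arbitrary graphs and endpoints. The lower bounds and the finite-time law are, to our knowledge, new. Other collective effects in erasure use spontaneous symmetry breaking [10] or interacting reservoirs [11]. The view of partial thermalization as a random complete thermalization, which we use in Appendix B.1, appears in [12].

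**Masking and annealing geometry.** The analysis of Chen et al. [5] builds on the discrete kinetic energy of [8] and the spherical picture of [13]. Zhang and Syed [14] also show that the Fisher–Rao metric of masked diffusion is independent of the data. A related computation for nearly disjoint endpoints appears in [15]. The Cauchy–Schwarz estimate in Lemma B.2 is a continuous form of an argument for short cooling schedules by Štefankovič, Vempala and Vigoda [16]. We repeatedly change the target configuration to avoid a logarithmic loss.

**Graph burning.** The burning number was introduced as a model of spreading influence [9]. Its growth on planar grids is studied in [17]. We need only elementary covering estimates for it.

## 6 Conclusion

With interactions of bounded degree, the dissipation of a slow erasure is governed by the squared burning number of the interaction graph. On lattices this gives the optimal exponent $2/(D+1)$. At finite time it gives a correction $\tau^{-D+o(1)}$ per bit in the thermodynamic limit. Two-body masking protocols attain both exponents.

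**Limitation.** The results concern classical spins and the dynamics (1), whose relaxation time does not depend on the Hamiltonian. They do not cover single-spin-flip dynamics or noncommuting Hamiltonians. We have not optimized the coupling strengths, and the logarithmic gap in Theorem 3.4 remains.

## Appendix A Notation and Standard Tools

We write $\mu_A$ for the marginal of $\mu$ on $A\subseteq V$, $u^A$ for $u^{\otimes A}$, and $\partial i$ for the set of neighbors of $i$.

Every $\omega\in\mathcal M(G)$ has the *Markov property*: the law of $x_A$ given all other spins depends only on the spins adjacent to $A$. For $A=\{i\}$ we denote this law by $\omega_i(\cdot\mid x_{\partial i})$. The spins of an independent set are conditionally independent given the others.

Besides data processing and the chain rule for relative entropy $\mathrm{KL}$, we use three standard facts.

1. With $\beta(\mu,\nu)=\sum_x\sqrt{\mu(x)\nu(x)}$, we have $h^2=2-2\beta$ and
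$$\max\{\mathrm{TV}^2,\ h^2/2\}\le1-\beta^2\le h^2\le\mathrm{KL}.$$
2. **Efron–Stein inequality [18].** Under a product measure, $\operatorname{Var}f\le\sum_i\mathbb E\operatorname{Var}_if$, where $\operatorname{Var}_i$ is the variance in coordinate $i$ with the others fixed.
3. **Dobrushin contraction [19].** If any two rows of a Markov kernel are within total variation $\eta$, the kernel contracts every $f$-divergence, including $h^2$, by a factor $\eta$.

Let $\Pi,\Pi'$ be kernels, and suppose the rows of $\Pi'$ are pairwise within total variation $\eta$. The triangle inequality through $\mu\Pi'$ gives
$$h(\mu\Pi,\mu'\Pi')\le\sqrt\eta\;h(\mu,\mu')+\big(\mathbb E_{x\sim\mu}\mathrm{KL}(\Pi(x,\cdot)\,\|\,\Pi'(x,\cdot))\big)^{1/2}. \tag{8}$$

For $\omega,\omega'\in\mathcal M(G)$, define
$$\zeta_i=\mathbb E_\omega\,\mathrm{KL}\big(\omega_i(\cdot\mid x_{\partial i})\,\|\,\omega_i'(\cdot\mid x_{\partial i})\big).$$
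By the chain rule, the sum of the $\zeta_i$ over an independent set is at most $\mathrm{KL}(\omega\|\omega')$. A proper coloring with $\Delta+1$ colors gives
$$\sum_{i\in V}\zeta_i\le(\Delta+1)\,\mathrm{KL}(\omega\|\omega'). \tag{9}$$

## Appendix B Proofs of Auxiliary Lemmas

### B.1 Two Expressions for the Dissipated Work

**Lemma B.1 (Poisson representation).** Let $t_1<\dots<t_{K-1}$ be the points of a unit-rate Poisson process on $(0,\tau)$. Put $t_0=0$ and $t_K=\tau$. Then $\mathbb EK=1+\tau$, and every protocol satisfies
$$W=\mathbb E\sum_{j=1}^K\mathrm{KL}(\omega_{t_{j-1}}\|\omega_{t_j}). \tag{10}$$

*Proof.* Solving (1) gives $\rho_t=e^{-t}\omega_0+\int_0^te^{-(t-s)}\omega_s\,ds$. This is $\mathbb E\,\omega_{\sigma(t)}$, where $\sigma(t)$ is the last Poisson point before $t$, or $0$ if there is none. Almost surely no Poisson point is a jump time of the protocol. By Fubini's theorem,
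$$W=\mathbb E\sum_{j=1}^K\sum_x\omega_{t_{j-1}}(x)\big(H_{t_j}(x)-H_{t_{j-1}}(x)\big).$$
Now substitute $H_t=-\log\omega_t$. ∎

*Proof of (2).* In the rescaled time $s=t/\tau$, equation (1) gives
$$\rho_s-\omega_s=-\int_0^se^{-\tau(s-r)}\dot\omega_r\,dr.$$
Hence $\tau(\rho_s-\omega_s)\to-\dot\omega_s$ boundedly and almost everywhere. Since $\dot H_s=-\dot\omega_s/\omega_s$ has mean zero under $\omega_s$,
$$\tau W=\int_0^1\sum_x\tau(\rho_s-\omega_s)(x)\,\dot H_s(x)\,ds\longrightarrow\mathcal E.\qquad∎$$

### B.2 Pinning a Set of Spins

Let $\operatorname{ham}$ denote Hamming distance.

**Lemma B.2 (Pinning).** Let $H$ be a Hamiltonian and let $S\subseteq V$ have size $s\ge1$. There are $y\in[q]^S$ and a sum $\phi$ of one-site functions on $S$ with the following property. For every $\lambda\ge0$, some curve of length at most $7\sqrt{s(1+\log q)}$ joins $H$ to $H+\phi+\lambda\operatorname{ham}(x_S,y)$ and changes only one-site terms.

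*Proof.* We proceed in stages. After stage $j$, the marginal on $S$ will have entropy at most
$$B_j=se^{-j}(j+1+\log q).$$
This holds for $j=0$.

At stage $j\ge1$, let $\mu$ be the current marginal on $S$, and let $y$ be a most likely configuration. Then $-\log\mu(y)\le B_{j-1}$. Add $\theta\operatorname{ham}(x_S,y)$ to the Hamiltonian and increase $\theta$ from zero. Let $f(\theta)$ be the mean of $\operatorname{ham}(x_S,y)$. The squared speed is $-f'$, and
$$f(\theta)=-\frac d{d\theta}\log\mathbb E_\mu e^{-\theta\operatorname{ham}(x_S,y)},\qquad\text{so}\qquad\int_0^\infty f=-\log\mu(y)\le B_{j-1}.$$
Stop as soon as $f\le se^{-j}$. Since $f(0)\le s$, the length of this stage is at most
$$\Big(\int f\Big)^{1/2}\Big(\int\frac{-f'}f\Big)^{1/2}\le\sqrt{jB_{j-1}}\le j\,e^{-(j-1)/2}\sqrt{s(1+\log q)}.$$

At the end of the stage, let $f_i$ be the probability that $x_i\ne y_i$. By subadditivity and concavity, the entropy on $S$ is at most
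$$\sum_{i\in S}f_i\log\frac{eq}{f_i}\le f\log\frac{eqs}f\le B_j.$$
This completes the induction. Since $\sum_{j\ge1}je^{-(j-1)/2}=(1-e^{-1/2})^{-2}<6.5$, the total length of the stages is at most $6.5\sqrt{s(1+\log q)}$.

Stop after a large number $J$ of stages. Let $\phi$ be the accumulated field, $y$ the last target and $f_\ast=se^{-J}<1$. After adding a further $\theta\operatorname{ham}(x_S,y)$, the probability that $x_S\ne y$ is at most $e^{-\theta}f_\ast/(1-f_\ast)$. The squared speed is at most $s^2$ times this probability. The whole remaining curve therefore has length at most $2s\sqrt{f_\ast/(1-f_\ast)}$, which is below $1/2$ for large $J$. ∎

### B.3 Masking a Layer

The construction passes near laws without full support. A *presentation* of a law $\mu$ is a pair $(F,P)$ of local functions such that $P$ takes nonnegative integer values and
$$\mu\propto e^{-F}\mathbf 1\{P=0\}.$$
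Its *softening* at level $\lambda$ is the Hamiltonian $F+\lambda P$.

**Lemma B.3 (Junctions).** The straight segment between the softenings of two presentations of the same law has length tending to zero as $\lambda\to\infty$.

*Proof.* Along the segment, $\dot H$ is constant on the support of the law and is $O(\lambda)$ everywhere. The complement of the support has probability $O(e^{-\lambda})$, uniformly along the segment. The speed is thus $O(\lambda e^{-\lambda/2})$, with a constant depending on the two presentations. ∎

Fix a local Hamiltonian $H$ and a configuration $y\in[q]^V$. For $A\subseteq V$ and $z\in[q]^A$, define
$$\mu_{A,z}=\delta_z\otimes\omega_H(x_{V\setminus A}\in\cdot\mid x_A=y_A).$$

**Lemma B.4 (A layer is one token).** Let $A$ be nonempty and connected, and let $A^+$ consist of $A$ and its neighbors. Put $z_i^+=z_i+1\pmod q$ for $i\in A$, and $z_i^+=y_i$ for $i\in A^+\setminus A$. There are presentations of $\mu_{A,z}$ and $\mu_{A^+,z^+}$ whose softenings, at every level $\lambda$, are joined by a curve of length at most $\pi$. The curve is pairwise if $H$ is.

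*Proof.* Let $F(x)=H(y_A,x_{V\setminus A})$. Let $P(x)$ count the violations of the following constraints:

- $x_i\in\{z_i,z_i^+\}$, for each $i\in A$;
- $x_i=z_i^+$ if and only if $x_j=z_j^+$, for each edge $ij$ inside $A$;
- $x_i=z_i^+$ implies $x_j=y_j$, for each edge $ij$ with $i\in A$ and $j\notin A$.

The function $P$ is pairwise. Since $A$ is connected, $P(x)=0$ exactly when $x_A=z$ or $x_{A^+}=z^+$.

Fix $o\in A$ and let $\chi=\mathbf 1\{x_o=z_o^+\}$. Then $(F,P+\chi)$ presents $\mu_{A,z}$, and $(F,P+1-\chi)$ presents $\mu_{A^+,z^+}$. Up to additive constants, their softenings are the endpoints of
$$F+\lambda P-\theta\chi,\qquad-\lambda\le\theta\le\lambda.$$
Lemma 2.3 bounds the length. ∎

### B.4 Shells That Screen Their Interior

For $\omega\in\mathcal M(G)$ and $M\subseteq V$, define
$$e_i(\omega)=\max_{y\in[q]^{\partial i}}h^2\big(\omega_i(\cdot\mid y),u\big),\qquad e_M(\omega)=\sum_{i\in M}e_i(\omega).$$
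Recall $a$ and $\varepsilon$ from (5).

**Lemma B.5 (Screening).**

(i) If $T$ contains $M$ and all its neighbors, and $h(\omega_T,u^T)\le\varepsilon$, then $e_M(\omega)\le1/256$.

(ii) If $e_M(\omega)\le1/64$, then the law of $x_M$ given any configuration on $V\setminus M$ is within total variation $1/8$ of $u^M$.

*Proof.* (i) By greedy coloring, partition $M$ into $\Delta^2+1$ classes, each with pairwise distances at least $3$. Let $I$ be one class. The sets $\partial i$, for $i\in I$, are disjoint subsets of $T\setminus I$.

For $y\in[q]^{T\setminus I}$, put $\beta_i(y)=\beta(\omega_i(\cdot\mid y_{\partial i}),u)$. The Markov property gives
$$\beta(\omega_T,u^T)=\sum_y\sqrt{\omega_{T\setminus I}(y)\,u^{T\setminus I}(y)}\ \prod_{i\in I}\beta_i(y).$$
Apply Cauchy–Schwarz. Under $u^{T\setminus I}$ the $\beta_i$ are independent, and each configuration on $\partial i$ has probability at least $a$. Therefore
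$$\beta(\omega_T,u^T)^2\le\prod_{i\in I}\mathbb E_u\beta_i^2\le\prod_{i\in I}\Big(1-\frac{a\,e_i(\omega)}2\Big)\le\exp\Big(-\frac{a\,e_I(\omega)}2\Big).$$
The left side is at least $1-\varepsilon^2\ge\exp(-2\varepsilon^2)$. Hence $e_I(\omega)\le4\varepsilon^2/a$. Summing over the classes gives $e_M(\omega)\le4(\Delta^2+1)\varepsilon^2/a\le1/256$.

(ii) Let $\nu$ be the conditional law. Apply the Efron–Stein inequality to $\sqrt{\nu/u^M}$ under $u^M$:
$$1-\beta(\nu,u^M)^2\le\sum_{i\in M}\mathbb E_\nu\Big[1-\beta\big(\omega_i(\cdot\mid x_{\partial i}),u\big)^2\Big]\le e_M(\omega).$$
The left side is at least $\mathrm{TV}(\nu,u^M)^2$. ∎

### B.5 The One-Step Estimate

Fix $m\ge1$ and $k\ge2$ vertices, called centers, at pairwise distances at least $6m$. For each center $c$ and each $r\in\{1,4,\dots,3m-2\}$, define a *shell* and its *core* by
$$T=\{i:|\operatorname{dist}(c,i)-r|\le1\},\qquad M=\{i:\operatorname{dist}(c,i)=r\}.$$
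The $km$ shells are disjoint. They are nonempty because $G$ is connected and $k\ge2$. Each contains its core and all neighbors of its core. Define
$$\Phi(\omega)=\sum_T\big(\varepsilon-h(\omega_T,u^T)\big)_+.$$

**Lemma B.6 (One-step estimate).** For all $\omega,\omega'\in\mathcal M(G)$,
$$\Phi(\omega)-\Phi(\omega')\le3k\,h(\omega,\omega')+5\sqrt{km\,\mathrm{KL}(\omega\|\omega')}.$$

*Proof.* Abbreviate $h=h(\omega,\omega')$ and $\mathrm{KL}=\mathrm{KL}(\omega\|\omega')$. Call a shell *intact* if $h(\omega_T,u^T)<\varepsilon$. The other shells contribute at most zero to the left side. Call an intact shell *good* if its core satisfies $\sum_{i\in M}\zeta_i\le a/1024$, and *bad* otherwise.

**Step 1: bad shells.** By (9), the number of bad shells is at most $1024(\Delta+1)\mathrm{KL}/a\le\mathrm{KL}/\varepsilon^2$. It is also at most $km$, and hence at most the geometric mean of these two bounds. Each bad shell contributes at most $\varepsilon$. Together they contribute at most $\sqrt{km\,\mathrm{KL}}$.

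**Step 2: good shells screen under $\omega'$.** Let $i$ lie in the core $M$ of a good shell. Every $y\in[q]^{\partial i}$ satisfies
$$\omega_{\partial i}(y)\ge(\sqrt a-\varepsilon)^2\ge a/4.$$
Thus $h^2(\omega_i(\cdot\mid y),\omega_i'(\cdot\mid y))\le4\zeta_i/a$ for every $y$. The triangle inequality and Lemma B.5(i) give
$$e_M(\omega')\le2e_M(\omega)+\frac8a\sum_{i\in M}\zeta_i\le\frac1{64}.$$
By Lemma B.5(ii) and averaging, the $\omega'$-law of $x_M$ given any spins outside $M$ is within total variation $1/8$ of $u^M$. Any two such conditional laws are within $1/4$ of each other.

**Step 3: recursion around one center.** List the good shells around a center $c$ from the outside inward as $T_1,\dots,T_J$, skipping centers with $J=0$. Let their cores be $M_1,\dots,M_J$, with radii $r_1>\dots>r_J$, and put $r_{J+1}=0$. Define
$$U_j=\{i:r_{j+1}\le\operatorname{dist}(c,i)<r_j\},$$
$$\xi_j=\mathbb E_\omega\,\mathrm{KL}\big(\omega(x_{U_j}\in\cdot\mid x_{M_j})\,\|\,\omega'(x_{U_j}\in\cdot\mid x_{M_j})\big),\qquad \eta_j=h(\omega_{M_j},\omega'_{M_j}).$$

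For $j<J$ we have $M_{j+1}\subseteq U_j$. Apply (8) to the kernels from $M_j$ to $M_{j+1}$. By Step 2,
$$\eta_{j+1}\le\tfrac12\eta_j+\sqrt{\xi_j}.$$
Since $\eta_1\le h$, it follows that $\sum_j\eta_j\le2h+2\sum_j\sqrt{\xi_j}$.

We also have $T_{j+1}\subseteq U_j\cup U_{j+1}$. By the Markov property and the chain rule, the conditional relative entropy on $U_j\cup U_{j+1}$ given $M_j$ is $\xi_j+\xi_{j+1}$. So (8), with contraction factor $1$, gives
$$h(\omega_{T_{j+1}},\omega'_{T_{j+1}})\le\eta_j+\sqrt{\xi_j}+\sqrt{\xi_{j+1}}.$$
Adding the bound $h(\omega_{T_1},\omega'_{T_1})\le h$, we obtain
$$\sum_{j=1}^Jh(\omega_{T_j},\omega'_{T_j})\le3h+4\sum_{j=1}^J\sqrt{\xi_j}. \tag{11}$$

**Step 4: summing over centers.** The regions $U_j$ of all the centers are disjoint. Reveal first the spins outside these regions. Then reveal the regions of each center from the outside inward.

When $U_j$ is revealed, $M_j$ is already known and no spin strictly inside it is known. The sphere $M_j$ separates its interior from the rest of the graph. Under both measures, the conditional law of $x_{U_j}$ therefore depends only on $x_{M_j}$. By the chain rule, the sum of all the $\xi_j$, over all centers, is at most $\mathrm{KL}$.

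There are at most $km$ such terms, so the sum of their square roots is at most $\sqrt{km\,\mathrm{KL}}$. Each good shell contributes at most $h(\omega_T,\omega'_T)$ to $\Phi(\omega)-\Phi(\omega')$. Summing (11) over the centers and adding Step 1 proves the lemma. ∎

### B.6 Masking in Finitely Many Steps

The symmetrized relative entropy of two Gibbs states is
$$\mathrm{KL}(\omega_H\|\omega_{H'})+\mathrm{KL}(\omega_{H'}\|\omega_H)=\sum_x(\omega_H-\omega_{H'})(x)\,(H'-H)(x). \tag{12}$$

**Lemma B.7 (Discretization).** Let $\lambda\ge1$ and let $w\ge1$ be an integer. Restrict the curve of Lemma 2.3 to an interval of $\theta$ of length at most $2\lambda$. It can be cut into at most $w+2$ steps whose symmetrized relative entropies sum to at most $(1+2\log(2\lambda w))/w$.

*Proof.* Let $\alpha$ be the probability that $\chi=1$. Then $\theta=\log\frac\alpha{1-\alpha}+\text{const}$, and by (12) a step costs $(\alpha'-\alpha)(\theta'-\theta)$.

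Put $\eta=1/(2\lambda w)$. Take $w+1$ equally spaced values from $\eta$ to $1-\eta$, and cut the curve at those that $\alpha$ attains. Within $[\eta,1-\eta]$, each increment of $\alpha$ is at most $1/w$, and the total increment of $\theta$ is at most $2\log(1/\eta)$. The at most two remaining steps together cost at most $2\lambda\eta=1/w$. ∎

## Appendix C Proofs of Main Results

### C.1 Proof of Theorem 3.1

**The skeleton.** Let $b=b(G)$, and take the centers of the balls in Definition 2.4. Every vertex is within distance $b-1$ of a center. Link two centers if their distance is at most $2b-1$. The resulting graph is connected, because $G$ is.

Choose a spanning tree of this graph and replace each link by a shortest path in $G$. This gives a connected set $S$ with
$$|S|\le1+(b-1)(2b-1)\le2b^2,$$
and every vertex is within distance $b-1$ of $S$.

**From each endpoint to a point mass.** Write $\omega=\omega_H$ and apply Lemma B.2 to $S$. Extend the resulting $y$ by setting $y_i=1$ outside $S$. The curve ends at the softening of $(H+\phi,\operatorname{ham}(x_S,y_S))$, which is a presentation of $\mu_{S,y_S}$.

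Apply Lemma B.4 repeatedly, starting from $A=S$, until $A=V$. This takes at most $b-1$ applications. Join consecutive pieces by the segments of Lemma B.3. We reach a softened presentation of a point mass $\delta_z$, with total length at most
$$7\sqrt{|S|(1+\log q)}+\pi b+o(1)\qquad(\lambda\to\infty).$$

The same construction takes $\omega'$ to a softened presentation of some $\delta_{z'}$. The configurations $z$ and $z'$ agree outside $S$. Indeed, each such spin enters $A$ with value $1$ and is then incremented equally often in both constructions.

**Joining the point masses.** Use the noninteracting Hamiltonians
$$\sum_{i:\,z_i=z_i'}\lambda\mathbf 1\{x_i\ne z_i\}+\sum_{i:\,z_i\ne z_i'}\big(\lambda\mathbf 1\{x_i\notin\{z_i,z_i'\}\}-\theta\mathbf 1\{x_i=z_i'\}\big),\qquad|\theta|\le\lambda.$$
Up to constants, the endpoints are softened presentations of $\delta_z$ and $\delta_{z'}$. At most $|S|$ independent spins move, all at the same speed. Squared speeds add, so Lemma 2.3 bounds the length by $\pi\sqrt{|S|}$.

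Add two more junctions and reverse the curve from $\omega'$. The total length is at most
$$\big(14\sqrt2\sqrt{1+\log q}+2\pi+\sqrt2\,\pi\big)\,b+o(1).$$
This is less than $31\sqrt{1+\log q}\;b$ for large $\lambda$. Every Hamiltonian used is pairwise if those of $\omega$ and $\omega'$ are. ∎

### C.2 Proof of Theorem 3.2

Fix a protocol and a realization of the times in Lemma B.1. Write
$$h_j=h(\omega_{t_{j-1}},\omega_{t_j}),\qquad\Sigma=\sum_{j=1}^K\mathrm{KL}(\omega_{t_{j-1}}\|\omega_{t_j}).$$
Then $\sum_jh_j\le\sqrt{K\Sigma}$ by Cauchy–Schwarz, and $\sum_jh_j\le\sqrt2K$.

For any system of shells as in Appendix B.5, we have $\Phi(u^{\otimes V})=\varepsilon km$. Also $\Phi(v^{\otimes V})=0$, since $h(v^T,u^T)\ge h(v,u)\ge\varepsilon$ for nonempty $T$. Summing Lemma B.6 over the steps gives
$$\varepsilon km\le3k\sum_jh_j+5\sqrt{kmK\Sigma}. \tag{13}$$

**Proof of (6).** Let $b=b(G)$. Suppose first that $b\ge14$, and put $m=\lfloor b/7\rfloor$. Then $m\ge2$ and $m\ge b/10$.

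Take a maximal set of vertices at pairwise distances at least $6m$. The balls of radius $6m-1$ around them cover $V$, so by (4) the set has more than $m$ elements. We may therefore take $k=m$ in (13), which yields
$$\sqrt{K\Sigma}\ge\varepsilon m/8\ge\varepsilon b/80.$$
If $b<14$, the bound $\sqrt{K\Sigma}\ge\varepsilon b/80$ follows from $\sqrt{K\Sigma}\ge\sum_jh_j\ge\varepsilon$.

By (10) and Jensen's inequality,
$$W=\mathbb E\Sigma\ge\frac{\varepsilon^2b^2}{6400}\,\mathbb E\frac1K\ge\frac{\varepsilon^2b^2}{6400\,(1+\tau)}.$$

**Proof of (7).** Take $m=\lceil18(1+\tau)/\varepsilon\rceil$. By Markov's inequality, $K\le2(1+\tau)$ with probability at least $1/2$. On this event $m\ge9K/\varepsilon$, so
$$3k\sum_jh_j\le3\sqrt2\,kK\le\varepsilon km/2.$$
Inequality (13) then gives
$$\Sigma\ge\frac{\varepsilon^2km}{100K}\ge\frac{9\varepsilon k}{100}.$$
Hence $W\ge9\varepsilon k/200\ge\varepsilon k/25$. ∎

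### C.3 Proof of Theorem 3.4

All constants below depend only on $D,R,u,v$.

**Lower bound.** The degrees of $G_R$ are at most $(2R+1)^D$. A ball of radius less than $b$ contains at most $(2Rb)^D$ sites. Hence $b(G_R)\ge cN^{1/(D+1)}$, and (6) gives the first term.

For the second term, put $m=\lceil18(1+\tau)/\varepsilon\rceil=O(\tau)$. If $n>6mR$, a grid of spacing $6mR$ supplies $k\ge\max\{2,N/(6mR)^D\}$ centers. Then (7) gives $W^\star_{G_R}(\tau)\ge cN/\tau^D$.

If $n\le6mR$, then $N/\tau^D=(n/\tau)^D=O(n/\tau)$. Since $n\le N^{2/(D+1)}$, the second term is at most a constant times the first.

**Upper bound under slow driving.** From now on, use the nearest-neighbor graph. Put $r=\lceil n^{D/(D+1)}\rceil$. The box is covered by $\lceil n/r\rceil^D=O(r)$ balls of radius $Dr$. By (4), its burning number is $O(N^{1/(D+1)})$. Apply Theorem 3.1 and (2).

**Upper bound at finite time: small boxes.** Consider a box of $N$ sites whose side lengths lie in $[n,2n]$, where $n\le\lceil\tau^2\rceil$. Let $L$ be an integer with $1\le L\le\tau$, to be chosen below, and put
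$$\ell=\min\{L,\lceil n^{D/(D+1)}\rceil\}.$$
Take the sites whose coordinates are all congruent to $1$ modulo $\ell$. Join them by a spanning tree of axis-parallel segments of length $\ell$. This gives a connected set $S$ with $|S|\le3^Dn^D/\ell^{D-1}$, and every site is within distance $D\ell$ of $S$. In particular,
$$|S|+\ell^2=O\big(N/L^{D-1}+N^{2/(D+1)}\big). \tag{14}$$

Use the construction of Appendix C.1 with this $S$ and with $y\equiv1$. Since the endpoints are product laws, we can pin $S$ simply by adding $\theta\sum_{i\in S}\mathbf 1\{x_i\ne1\}$ for $0\le\theta\le\lambda$. Both halves then reach the same point mass, and one junction connects them. The full curve consists of:

- two pieces, each tilting $|S|$ independent indicators;
- at most $2D\ell$ pieces, each tilting one indicator;
- at most $2D\ell+1$ junctions.

Every presentation involved has $|F|=O(N)$ and $P=O(N)$. Take $\lambda=C_1(N+\tau)$ with $C_1$ large. Each softening then gives mass at most $e^{O(N)-\lambda}\le e^{-\lambda/2}$ to $\{P>0\}$. It is thus within total variation $e^{-\lambda/2}$ of the law presented. All Hamiltonians on the curve are $O(\lambda N)$ in absolute value.

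Cross each junction in a single step. By (12), this costs $O(\lambda Ne^{-\lambda/2})=O(1/\tau)$ in symmetrized relative entropy. Discretize the other pieces by Lemma B.7, with $w=L$ for the first kind and $w=\lceil L/\ell\rceil$ for the second.

Since $N$ and $\lambda$ are $\tau^{O(1)}$, this produces states $\omega^0=u^{\otimes V},\dots,\omega^{L'}=v^{\otimes V}$ with $L'\le C_2L$ and
$$\sum_{j=1}^{L'}\mathrm{KL}(\omega^{j-1}\|\omega^j)=O\Big(\frac{(|S|+\ell^2)\log\tau}L\Big). \tag{15}$$

Now choose $L=\lfloor\tau/(C_3\log\tau)\rfloor$, with $C_3$ large. If this is zero, then $\tau=O(1)$, and a single jump has the required cost $N\,\mathrm{KL}(u\|v)=O(N/\tau^D)$. Otherwise, hold the Hamiltonians of $\omega^1,\dots,\omega^{L'}$ in succession, each for time $\tau/L'$.

We evaluate this protocol by (10). If every holding interval contains a Poisson point, the sum in (10) equals the sum in (15). The complementary event has probability at most $L'\tau^{-C_3/C_2}$. On that event the sum has at most $L'$ nonzero terms, each $O(\lambda N)$. For large $C_3$, its contribution to $W$ is $O(1/\tau)$. Combining this with (14) gives
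$$W=O\Big((\log\tau)^{D+1}\Big(\frac N{\tau^D}+\frac{N^{2/(D+1)}}\tau\Big)\Big). \tag{16}$$

**Upper bound at finite time: large boxes.** If $n>n_0=\lceil\tau^2\rceil$, partition the lattice into boxes with side lengths in $[n_0,2n_0]$. Run the preceding protocol in all of them simultaneously, with no couplings between boxes.

The marginal of $\rho_t$ on each box satisfies (1) for that box, so the dissipated works add. A box with $N'\ge\tau^{2D}\ge\tau^{D+1}$ sites satisfies $(N')^{2/(D+1)}/\tau\le N'/\tau^D$. Summing (16) over the boxes gives $W=O((\log\tau)^{D+1}N/\tau^D)$. ∎

### C.4 Proof of Proposition 3.5

Fix $y\in[q]^V$ and define
$$\Psi(\omega)=\Big(\sqrt{\omega_i(c\mid y_{\partial i})}\Big)_{i\in V,\ c\in[q]}.$$
For any Gibbs state $\omega$ of the protocol, successive conditioning gives $\omega_{\partial i}(y_{\partial i})\ge\kappa^\Delta$. By (9), any two Gibbs states of the protocol therefore satisfy
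$$\mathrm{KL}(\omega\|\omega')\ge\frac{\kappa^\Delta}{\Delta+1}\,\|\Psi(\omega)-\Psi(\omega')\|_2^2.$$
The images of the two endpoints are at distance $\sqrt N\,h(u,v)$. By the triangle inequality and Cauchy–Schwarz, the sum in (10) is at least
$$\frac{\kappa^\Delta\,h(u,v)^2\,N}{(\Delta+1)K}.$$
Take expectations and use $\mathbb E[1/K]\ge1/(1+\tau)$. ∎
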